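# Donsker's Theorem for Orthogonal Series Estimates of a Distribution Function with Bounded Density: All Determinate Polynomial Weights, and Sharp Conditions for General Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical process smoothed by $m$ terms of an orthogonal series, when the sampled distribution has a bounded density with respect to a continuous measure of orthogonality. For orthogonal polynomials, the supremum of the centred process has a second moment bound that does not depend on the measure, on $m$, or on the sample size $n$. For the polynomials of an arbitrary weight function, Donsker's theorem holds if and only if the moment problem of the weight is determinate, and $m$ and $n$ may tend to infinity in any manner. This can fail for measures without a weight function. For an arbitrary complete orthonormal system we give a necessary condition and a sufficient condition that differ by a factor $\log^* m$, and we show that this factor is needed. If the projection kernel is $O(n)$ on the diagonal and $m$ increases to infinity, then Donsker's theorem, the pointwise law of the iterated logarithm and the Chung–Smirnov law all hold. The order $O(n)$ is best possible for Donsker's theorem.

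## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a distribution function (d.f.) $F$. Write $F_n$ for the empirical d.f. and $Z_n=n^{1/2}(F_n-F)$. Mack [14] considered the convolution of $F_n$ with d.f.'s that concentrate at the origin. He showed that under mild conditions the centred process keeps three properties of $Z_n$: the pointwise law of the iterated logarithm, weak convergence to the rescaled Brownian bridge $B^\circ(F)$, and the Chung–Smirnov law. His question (v) asks how such estimates compare with those obtained from orthogonal expansions, as in Kronmal and Tarter [11]. We take up this comparison at the level of the limit theorems.

Let $\mu$ be a continuous (that is, atomless) probability measure on the line, and let $\phi_0,\phi_1,\dots$ be real and orthonormal in $L^2(\mu)$. We assume throughout that

$$dF=f\,d\mu,\qquad f\le b<\infty. \tag{B}$$

Put $K_m(x,y)=\sum_{j<m}\phi_j(x)\phi_j(y)$, and let $P_m$ be the projection with this kernel. The series estimate of $f$ is $f_n=n^{-1}\sum_{i\le n}K_m(\cdot,X_i)$, where $m$ is nonrandom. The corresponding estimate of $F$ is

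$$\hat F_n(x)=\int_{-\infty}^x f_n\,d\mu=\frac1n\sum_{i=1}^nW_m(x,X_i),\qquad W_m(x,\cdot)=P_mH_x, \tag{1}$$

with $H_x=1_{(-\infty,x]}$. The smoothed processes are

$$\hat Z_n=n^{1/2}(\hat F_n-E\hat F_n),\qquad Z_n^*=n^{1/2}(\hat F_n-F).$$

A convolution-smoothed process is an average of translates of $Z_n$, so the oscillation of $Z_n$ controls it. This argument is not available for (1), because the kernel changes sign and its $L^1$ norms are usually unbounded in $m$.

Mean square properties of classical series estimates of $F$ were studied in [11] and by Hall [9]. The closest limit theorems known to us are those of Giné and Nickl for wavelet and spline projections [7, 8], and those of Radulović and Wegkamp [17], which include Fourier series. They use explicit information about the basis. Little such information exists for general orthogonal polynomials. The weight may, for example, be positive only on a nowhere dense set, and no asymptotic formula for the polynomials is then at hand.

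We show that none is needed. Theorem 1 bounds $E\sup_x\hat Z_n(x)^2$ in terms of $b$ alone, for the polynomials of every continuous measure. Our main result, Theorem 2, says that for a weight function the only requirement for Donsker's theorem under (B) is that the weight be determined by its moments. Theorems 3 and 4 treat arbitrary complete systems, and Theorem 5 gives the examples showing that the conditions are sharp. The almost sure laws are obtained only under the growth condition of Theorem 4.

Some ingredients have a long history. Lemma 1 is an interpolation argument of Chebyshev–Markov–Stieltjes type (see Freud [6]), related to the extremal approximations of Holt and Vaaler [10]. Lemma 2 is a scale invariant form of a low rank commutator bound familiar for orthogonal polynomial ensembles (see Breuer and Duits [4]). Working in measure to avoid local hypotheses on a weight is in the spirit of Lubinsky [13].

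## 2. Main Results and Remarks

We write $\|\cdot\|$ for the supremum over $x$, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Weak convergence, denoted by $\Rightarrow$, refers to the supremum norm. The index $m$ is often omitted. Put

$$\nu_n(g)=n^{-1/2}\sum_{i\le n}[g(X_i)-Eg(X_i)],\qquad e_x=H_x-P_mH_x .$$

Then $Z_n(x)-\hat Z_n(x)=\nu_n(e_x)$. With $\sigma^2=E\nu_n(g)^2$, we have

$$\sigma^2\le b\|g\|_2^2,\qquad E\nu_n(g)^4\le3\sigma^4+4\|g\|_\infty^2\sigma^2/n. \tag{2}$$

In Theorems 1 and 2 and Lemmas 1–4, $\mu$ has moments of all orders and $\phi_j$ is its orthonormal polynomial of degree $j$. Let

$$\lambda(x)=1/K_m(x,x),\qquad \Lambda_m=\sup_x\lambda(x),\qquad \ell_x=\lambda(x)K_m(x,\cdot).$$

Thus $\lambda$ is the Christoffel function, $\ell_x(x)=1$, and $\|\ell_x\|_2^2=\lambda(x)$.

**THEOREM 1.** *For the orthogonal polynomials of any continuous $\mu$, any $F$ satisfying* (B), *and all $m,n\ge1$,*

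$$(E\|\hat Z_n\|^2)^{1/2}\le1+\tfrac32b^{1/2},\qquad \|E\hat F_n-F\|\le\tfrac12\Lambda_m^{1/2}\|f-P_mf\|_2 .$$

The proof rests on the following approximation of a step.

**LEMMA 1.** *For each $x$ there is a function $g_x$ with $|g_x|\le|\ell_x|/2$ and $e_x=g_x-P_mg_x$. Consequently*

$$\|e_x\|_2^2\le\lambda(x)/4,\qquad |e_x(y)|\le[K(y,y)/K(x,x)]^{1/2}. \tag{3}$$

PROOF. By the Christoffel–Darboux formula, $(t-x)\ell_x(t)$ is a nontrivial real linear combination of $\phi_m(t)$ and $\phi_{m-1}(t)$. Its zeros are therefore real and simple [19, §3.3]. Let $d<m$ be the degree of $\ell_x$.

A polynomial of degree at most $d$ that agrees with $H_x$ at $d+1$ points other than $x$ takes at $x$ a value in $[0,1]$. Indeed, if all the points lie on one side of $x$, the polynomial is constant. Otherwise Rolle's theorem gives $d-1$ zeros of its derivative outside the gap that contains $x$, so it decreases from 1 to 0 across that gap.

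Let $q$ have degree at most $d$, agree with $H_x$ at the zeros of $\ell_x$, and satisfy $q(x)=1/2$. Put $g_x=H_x-q$. If $t\ne x$ and $\ell_x(t)\neq0$, let $c=g_x(t)/\ell_x(t)$. Then $q+c\ell_x$ agrees with $H_x$ at $d+1$ points, so $1/2+c\in[0,1]$. Hence $|g_x(t)|\le|\ell_x(t)|/2$. This is clear for the remaining $t$.

Since $P_mq=q$, we have $e_x=g_x-P_mg_x$, which gives the first bound in (3). The second follows from $|p(y)|\le K(y,y)^{1/2}\|p\|_2$, applied to the polynomials $p=\ell_x$ and $p=P_mg_x$. ∎

PROOF OF THEOREM 1. The bias at $x$ equals $-\langle e_x,f-P_mf\rangle$, so (3) gives the second assertion.

The measure $K(t,t)\,d\mu(t)$ is continuous and has mass $m$. For an integer $N\ge1$, divide the line into $mN$ intervals $I_j$, each of mass $1/N$ for this measure. Then $\mu(I_j)\le\Lambda_m$. The oscillation $O_j$ of $\hat Z_n$ on $I_j$ is at most $\int_{I_j}|\nu_n(K(t,\cdot))|\,d\mu(t)$. By the Cauchy–Schwarz inequality and (2),

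$$E\max_jO_j^2\le\sum_j\mu(I_j)\int_{I_j}bK(t,t)\,d\mu(t)=b/N. \tag{4}$$

Independently of the sample, choose $x_j\in I_j$ with law $NK(x,x)\,d\mu(x)$. For every measurable $\psi\ge0$,

$$E\sum_j\psi(x_j)=N\int\psi(x)K(x,x)\,d\mu(x). \tag{5}$$

Take $N=1$. Then (2), (3) and (5) give $E\max_j\nu_n(e_{x_j})^2\le b/4$. Also $E\|Z_n\|^2\le1$, because $P(\|Z_n\|>t)\le2e^{-2t^2}$ [15]. The first assertion now follows from

$$\|\hat Z_n\|\le\|Z_n\|+\max_j|\nu_n(e_{x_j})|+\max_jO_j .\qquad∎$$

Recall that $\mu$ is *determinate* if no other measure on the line has the same moments. This holds, for instance, if $\int e^{c|x|}d\mu<\infty$ for some $c>0$.

**THEOREM 2.** *Let $d\mu=w\,dx$, where $w$ is any probability density with moments of all orders, and let* (1) *be formed with the orthogonal polynomials of $\mu$. The following are equivalent.*

(i) *$\mu$ is determinate.*

(ii) *For each $b$, $E\|\hat Z_n-Z_n\|\to0$ as $\min(m,n)\to\infty$, uniformly over all $F$ satisfying* (B).

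(iii) *For $f=1$ and some sequence $m=m_n$, $\hat Z_n\Rightarrow B^\circ(F)$.*

**COROLLARY 1.** *If $w\,dx$ is determinate,* (B) *holds and $m_n\to\infty$, then $\hat Z_n\Rightarrow B^\circ(F)$. If also $n\Lambda_m\|f-P_mf\|_2^2\to0$, then $n^{1/2}\|\hat F_n-F_n\|\to0$ in probability and $Z_n^*\Rightarrow B^\circ(F)$.*

**COROLLARY 2.** *Let $w$ vanish outside $(-1,1)$ and satisfy $w(x)\le C(1-x^2)^{-1/2}$ there. Assume* (B) *and $\sum_j j^{2\alpha}\langle f,\phi_j\rangle^2<\infty$ for some $\alpha>0$. If $m\asymp n^{1/(2\alpha+1)}$, then*

$$E\|f_n-f\|_2^2=O(n^{-2\alpha/(2\alpha+1)}),\qquad n^{1/2}\|\hat F_n-F_n\|\to0\ \text{ in probability}.$$

(Thus the usual choice of $m$ for the density also gives an estimate of $F$ equivalent to $F_n$. This is a plug-in property in the sense of Bickel and Ritov [2], and it requires no smoothness of $w$ and no lower bound on it.)

By (3), $e_x(y)$ can be large only where $K(y,y)$ is much larger than $K(x,x)$. We shall show that, for most $x$, such points $y$ are far from $x$ on the scale of the local spacing of the zeros of $\phi_m$, and that $e_x$ has little mass so far away. Put

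$$\tau(t,L)=\int_{|y-t|>L}K(t,y)^2\,d\mu(y).$$

**LEMMA 2.** *For every interval $I$ of length at most $3L$, $\int_I\tau(t,L)\,d\mu(t)\le18$.*

PROOF. Let $c$ be the midpoint of $I$, $z=c+iL$, and $u(t)=(t-\bar z)/(t-z)$. Multiplication by $u$ is a unitary operator $U$ on complex $L^2(\mu)$. The polynomials of degree less than $m$ that vanish at $z$ form a space of dimension $m-1$, and $U$ maps this space into the range of $P_m$. The squared Hilbert–Schmidt norm of $P_mUP_m$ is therefore at least $m-1$. It equals $\iint u(t)\overline{u(y)}K(t,y)^2\,d\mu\,d\mu$, while $\iint K^2\,d\mu\,d\mu=m$. Hence

$$\iint|u(t)-u(y)|^2K(t,y)^2\,d\mu(t)\,d\mu(y)\le2 .$$

If $t\in I$ and $|y-t|>L$, then $|t-z|\le2L$ and $|y-z|\le3|y-t|$. Thus

$$|u(t)-u(y)|=\frac{2L|t-y|}{|t-z||y-z|}\ge\frac13 .\qquad∎$$

For the next two lemmas assume that $d\mu=w\,dx$ is determinate. Then $\lambda(x)$ decreases to $\mu(\{x\})=0$ for every real $x$ [1, Chapter 2]. For $m\ge2$ it is continuous and vanishes at infinity, so Dini's theorem gives $\Lambda_m\to0$.

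Let $z_1<\dots<z_m$ be the zeros of $\phi_m$. For $x\in(z_i,z_{i+1})$ put $h(x)=z_{i+1}-z_i$.

**LEMMA 3.** *Given $\varepsilon>0$, there are constants $M,B\ge1$ with the following property. For each $h_0\in(0,1]$ and all large $m$, there is a Borel set $G\subset\bigcup_i(z_i,z_{i+1})$ with $\mu(G)\ge1-\varepsilon$ on which*

$$|x|\le M,\quad w(x)\le M,\quad h(x)\le h_0,\quad \lambda(x)\le Mh(x),\quad \sum_k\frac{h(x)^2}{(x-z_k)^2}\le B, \tag{6}$$

$$|e_x(y)|\le\exp(3B\rho^2)\qquad\text{whenever }\rho\ge1\text{ and }|y-x|\le\rho h(x). \tag{7}$$

PROOF. By the Christoffel–Darboux formula, $\ell_i:=\ell_{z_i}$ are the fundamental Lagrange polynomials of the nodes $z_i$, and they are orthogonal. Their sum is 1, so the numbers $\lambda_i=\|\ell_i\|_2^2\le\Lambda_m$ also have sum 1.

On $J_i=(z_i,z_{i+1})$ put $s=\ell_i+\ell_{i+1}$. A lemma of Erdős and Turán [5, Lemma IV], valid for arbitrary nodes, states that $s\ge1$ on $J_i$. Moreover

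$$\int_{J_i}s^2d\mu\le\lambda_i+\lambda_{i+1},\qquad s(x)^2\le K(x,x)(\lambda_i+\lambda_{i+1})\quad(x\in J_i).$$

It follows that

$$\mu(J_i)\le2\Lambda_m,\qquad\int_{z_1}^{z_m}s^2\,d\mu\le2,\qquad\int_{z_1}^{z_m}\frac{\lambda(x)}{h(x)}\,dx\le2. \tag{8}$$

Each of the two outer rays has mass at most $\Lambda_m$, since $\ell_1\ge1$ on the left one and $\ell_m\ge1$ on the right one.

Let $G$ consist of the points that satisfy the first four conditions in (6), together with

$$s(x)\le M,\qquad \min_k|x-z_k|\ge2h(x)/M .$$

We estimate $\mu(G^c)$. The set where $|x|>M$, $w>M$ or $s>M$ has small mass for large $M$, uniformly in $m$. Next consider the points of $[-A,A]$ with $h\le1$ at which $\lambda>Mh$ or the distance condition fails. They have Lebesgue measure at most $(8A+10)/M$. Choose $A$ large and then $M$ large. By absolute continuity, all these sets and the complement of $[-A,A]$ have total mass at most $\varepsilon/2$.

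Finally, at most $2M/h_0+2$ gaps longer than $h_0$ meet $[-M,M]$. By (8), their total mass and that of the outer rays tend to zero. So $\mu(G)\ge1-\varepsilon$ for large $m$.

Fix $x\in G\cap J_i$ and put

$$h=h(x),\qquad\eta=h/M,\qquad S=\sum_k(x-z_k)^{-1},\qquad Q=\sum_k(x-z_k)^{-2}.$$

For some $c,c'>0$,

$$s(t)=|\phi_m(t)|\left[\frac{c}{t-z_i}+\frac{c'}{z_{i+1}-t}\right]\qquad(t\in J_i).$$

At $t=x\pm\eta$ the bracket is at most twice its value at $x$. Since $\log(1+a)\le a-a^2/4$ for $|a|\le1/2$,

$$1\le s(x\pm\eta)\le2M\prod_k\Big(1\pm\frac{\eta}{x-z_k}\Big)\le2M\exp(\pm\eta S-\eta^2Q/4).$$

Hence $h|S|\le B$ and $h^2Q\le B$, where $B=4M^2\log(2M)$. This completes (6).

Using $(1+a)^2\le\exp(2a+a^2)$, we obtain for each $k$ and $|y-x|\le\rho h$

$$\frac{\ell_k(y)^2}{\ell_k(x)^2}=\prod_{l\ne k}\Big(1+\frac{y-x}{x-z_l}\Big)^2\le\exp\big[2\rho h(|S|+Q^{1/2})+\rho^2h^2Q\big]\le e^{5B\rho^2}.$$

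As $K(y,y)=\sum_k\ell_k(y)^2/\lambda_k$, the same bound holds for $K(y,y)/K(x,x)$. Now (7) follows from (3). ∎

**LEMMA 4.** *Let*

$$\theta_R(x)=K(x,x)\int_{|e_x|>R}e_x^2\,d\mu,\qquad T_m(R)=\int\theta_R\,d\mu .$$

*Then $\lim_{R\to\infty}\limsup_{m\to\infty}T_m(R)=0$.*

PROOF. Fix $\varepsilon>0$ and $r\ge2$, and take $G$ from Lemma 3 with $h_0=1/(2r^2)$. Constants $C$ below depend only on $M$ and $B$, and so not on $r$. The spacing $h$ may take many orders of magnitude on $G$, so we put

$$G_k=\{x\in G:2^{-k-1}<h(x)\le2^{-k}\}.$$

For $\rho\in\{r,r^2\}$, let $N_k(\rho)$ be the number of intervals $[iL,(i+1)L)$, with $i$ an integer and $L=\rho2^{-k}$, that meet $G_k$. We claim that

$$\sum_k2^{-k}N_k(\rho)\le C\rho^{-1}\log\rho. \tag{9}$$

Let $I$ be one of these intervals and let $x\in I\cap G_k$. Then $L\le1$, so $I\subset[-M-1,M+1]$. Every zero within distance $L$ of $I$ is within $4\rho h(x)$ of $x$. By (6) there are at most $16B\rho^2$ such zeros. Therefore, on at least half of $I$ in Lebesgue measure,

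$$\frac{L}{64B\rho^2}\le\min_l|y-z_l|\le2L .$$

For a given $y$, these inequalities can hold for at most $C\log\rho$ values of $k$. The total length of all the intervals, over all $k$, is thus at most $C\log\rho$. This is (9).

For $x\in G_k$ put

$$A_x=\{t:|t-x|\le r2^{-k}\},\qquad D_x=\{y:|y-x|>2r^22^{-k}\}.$$

By (7), $|e_x|\le R:=\exp(48Br^4)$ outside $D_x$. Split $g_x$ into its parts on and off $A_x$. Since $A_x$ and $D_x$ are disjoint, Lemma 1 gives

$$\|e_x1_{D_x}\|_2\le\|g_x1_{A_x^c}\|_2+\|1_{D_x}P_m(g_x1_{A_x})\|_2 .$$

The square of the first term is at most $\frac14\lambda(x)^2\tau(x,r2^{-k})$. By the Cauchy–Schwarz inequality, the square of the second is at most $\frac14\lambda(x)\int_{A_x}\tau(t,r^22^{-k})\,d\mu(t)$. Hence

$$\theta_R(x)\le M2^{-k}\tau(x,r2^{-k})+\int_{A_x}\tau(t,r^22^{-k})\,d\mu(t).$$

Integrate over $G_k$. For the first term, apply Lemma 2 to each interval counted by $N_k(r)$. For the second, interchange the integrals and use $\mu\{x\in G_k:t\in A_x\}\le2Mr2^{-k}$. The relevant $t$ lie in the threefold enlargements of the intervals counted by $N_k(r^2)$, and Lemma 2 applies to these as well. We obtain

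$$\int_{G_k}\theta_R\,d\mu\le18M2^{-k}N_k(r)+36Mr2^{-k}N_k(r^2).$$

By (3), $\theta_R\le1/4$ everywhere. Summing with the help of (9), we get

$$\limsup_mT_m(R)\le\varepsilon/4+Cr^{-1}\log r .$$

Since $T_m(R)$ is nonincreasing in $R$, it remains to let $r\to\infty$ and then $\varepsilon\to0$. ∎

PROOF OF THEOREM 2. Assume (i). Use the intervals $I_j$ and points $x_j$ from the proof of Theorem 1, now with general $N$. Write $e_x=e_x'+e_x''$, where $e_x'=e_x1\{|e_x|\le R\}$. By (2), (3) and (5),

$$E\sum_j\nu_n(e''_{x_j})^2\le bNT_m(R),\qquad E\sum_j\nu_n(e'_{x_j})^4\le N(b^2\Lambda_m+bR^2/n).$$

Let $\Omega_n(a)$ be the expected oscillation modulus, at width $a$, of the uniform empirical process. Each $I_j$ has $F$-probability at most $b\Lambda_m$. Together with (4), this gives

$$E\|\hat Z_n-Z_n\|\le(b/N)^{1/2}+[bNT_m(R)]^{1/2}+[N(b^2\Lambda_m+bR^2/n)]^{1/4}+\Omega_n(b\Lambda_m).$$

The last term tends to zero as $\min(m,n)\to\infty$, by the classical Donsker theorem and the bound $E\|Z_n\|^2\le1$. Let $\min(m,n)\to\infty$, then $R\to\infty$, and then $N\to\infty$. Lemma 4 yields (ii). Clearly (ii) implies (iii).

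Suppose that (i) fails. For an indeterminate measure, polynomials are dense in $L^2$ only if the measure is N-extremal, and N-extremal measures are discrete [1, Chapters 2 and 3]. So some $H_x$ is at a distance $d>0$ from the polynomials. When $f=1$,

$$E\hat Z_n(x)^2=F(x)(1-F(x))-\|e_x\|_2^2\le F(x)(1-F(x))-d^2 .$$

By Fatou's lemma, (iii) fails. This proves the theorem.

Corollary 1 follows from (ii) and the bias bound of Theorem 1.

For Corollary 2, note that $\lambda(x)=\min\{\int p^2d\mu:\deg p<m,\ p(x)=1\}$ is monotone in the measure. For the arcsine law, $K_m(x,x)=1+2\sum_{0<j<m}t_j(x)^2$, where the $t_j$ are the Chebyshev polynomials. The identity $t_{2j}=2t_j^2-1$ gives $t_j^2+t_{2j}^2\ge7/16$. Hence $\Lambda_m=O(1/m)$ for the arcsine law, and so also for $\mu$. Finally, $\|f-P_mf\|_2^2=o(m^{-2\alpha})$ and $E\|f_n-P_mf\|_2^2\le bm/n$. Both assertions follow. ∎

We turn to general systems. The largest contribution of a single observation is measured by

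$$\delta_n=n^{-1/2}\max_{i\le n}\|W_m(\cdot,X_i)\| .$$

For Mack's estimates the corresponding quantity is $n^{-1/2}$. Let $\log^*m$ be the number of times that $\log_2$ must be applied to $m$ to reach a value at most 1.

**THEOREM 3.** *Let $\{\phi_j\}$ be any complete orthonormal system for a continuous $\mu$. Assume* (B) *and $m=m_n\to\infty$.*

(a) *If $\hat Z_n\Rightarrow B^\circ(F)$, then $\delta_n\to0$ in probability.*

(b) *If $\delta_n\log^*m\to0$ in probability, then $\|\hat Z_n-Z_n\|\to0$ in probability.*

PROOF OF THEOREM 3. After the substitution $x\mapsto\mu(-\infty,x]$, we may take $\mu$ to be Lebesgue measure on $[0,1]$. Let $x_a=2^{-a}\lfloor2^ax\rfloor$ and $\omega_a(z)=\sup_x|z(x)-z(x_a)|$. By completeness, $\|e_x\|_2\to0$ for each $x$. Thus $\hat Z_n\Rightarrow B^\circ(F)$ and $\|\hat Z_n-Z_n\|\to0$ in probability are both equivalent to

$$\lim_{a\to\infty}\limsup_nP(\omega_a(\hat Z_n)>t)=0\qquad\text{for all }t>0. \tag{10}$$

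If $Y,Y'$ are independent copies of a process with $\sup_xEY(x)^2\le v^2$, then conditioning on $Y$ and using Chebyshev's inequality gives

$$P(\|Y\|>t+2v)\le\tfrac43P(\|Y-Y'\|>t). \tag{11}$$

Take an independent second sample $X_i'$, and put

$$\xi_i=n^{-1/2}[W(\cdot,X_i)-W(\cdot,X_i')],\qquad S=\sum_{i\le n}\xi_i .$$

Apply (11) to $Y(x)=\hat Z_n(x)-\hat Z_n(x_a)$, with $v^2=b2^{-a}$. It shows that (10) is equivalent to the same statement for $S$.

(a) Lévy's inequality gives $P(\max_i\omega_a(\xi_i)>t)\le2P(\omega_a(S)>t)$. At each fixed $x$,

$$n^{-1/2}\max_i|W(x,X_i)|\le n^{-1/2}+\Big[n^{-1}\sum_ie_x(X_i)^2\Big]^{1/2}\to0$$

in probability. Hence $\max_i\|\xi_i\|\to0$ in probability, that is, $nP(\|\xi_1\|>t)\to0$ for all $t>0$. Now apply (11) to $Y=n^{-1/2}W(\cdot,X_1)$, with $v^2=b/n$.

(b) Choose numbers $s_n$ such that $s_n\log^*m\to0$ and $P(\delta_n>s_n)\to0$. Replace $\xi_i$ by $\xi_i1\{\|\xi_i\|\le2s_n\}$. This changes $S$ with probability tending to zero. The summands remain independent and symmetric, so

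$$E|S(x)-S(x')|^2\le2b|x-x'|,\qquad E\|dS/dx\|_2^2\le2bm. \tag{12}$$

For $a<a'$ and a half-open dyadic interval $I$ of length $2^{-a}$, let $\|S\|_I=\sup_{x\in I}|S(x_{a'})-S(x_a)|$. At each intermediate level, bound the largest dyadic increment inside $I$ by the square root of the sum of their squares. By (12),

$$E\|S\|_I^2\le2b\,a'^{\,2}2^{-a}.$$

Each summand has $\|\xi_i\|_I\le4s_n$. Hoffmann-Jørgensen's inequality [12, Proposition 6.7] therefore gives

$$P(\|S\|_I>2t+4s_n)\le4P(\|S\|_I>t)^2 .$$

Take $a'=\lfloor2^{a/16}\rfloor$ and $t=2^{-a/16}$, and sum over the $2^a$ intervals. This yields

$$P\Big(\sup_x|S(x_{a'})-S(x_a)|>2\cdot2^{-a/16}+4s_n\Big)\le16b^22^{-a/2}.$$

Start from $a_0\ge200$ and put $a_{i+1}=\lfloor2^{a_i/16}\rfloor$. Then $a_{i+1}\ge16a_i$ and $a_{i+2}\ge2^{a_i}$, so $a_l\ge m$ for $l=2\log^*m$. By (12), $\omega_{a_l}(S)\le2^{-m/2}\|dS/dx\|_2\to0$ in probability. Hence, outside an event of probability at most $16b^2\sum_i2^{-a_i/2}$,

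$$\omega_{a_0}(S)\le2\sum_i2^{-a_i/16}+8s_n\log^*m+o_P(1).$$

Both sums tend to zero as $a_0\to\infty$, which proves (10). ∎

Let $\kappa_m$ be the $\mu$-essential supremum of $K_m(y,y)$. For a uniformly bounded system, $\kappa_m=O(m)$.

**THEOREM 4.** *In the setting of Theorem 3, suppose that $\kappa_{m_n}=O(n)$. Then $\|\hat Z_n-Z_n\|\to0$ in probability. If $m_n$ is also nondecreasing, then with probability one $\|\hat Z_n-Z_n\|=o((\log\log n)^{1/2})$. In that case, with probability one,*

$$\limsup_n\frac{\|\hat Z_n\|}{(\log\log n)^{1/2}}=2^{-1/2},$$

*and for each $x$, with probability one,*

$$\limsup_n\frac{\pm\hat Z_n(x)}{(2\log\log n)^{1/2}}=[F(x)(1-F(x))]^{1/2}.$$

PROOF OF THEOREM 4. Again let $\mu$ be Lebesgue measure on $[0,1]$. Every $g$ in the range of $P_m$ satisfies $\|g\|_\infty\le\kappa_m^{1/2}\|g\|_2$. So (2) gives $E|\hat Z_n(x)-\hat Z_n(x')|^4\le C|x-x'|^2$, and (10) follows from Kolmogorov's tightness criterion [3, Theorem 12.3].

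Now let $m_n$ be nondecreasing. Put $M_k=m_{2^k}$, $M_{-1}=0$, and

$$d_k(x)=(P_{M_k}-P_{M_{k-1}})H_x,\qquad\gamma_k=\max_x\|d_k(x)\|_2 .$$

Since $\|d_k(x)-d_k(x')\|_2\le|x-x'|^{1/2}$, we have $\int_0^1\|d_k(x)\|_2^2\,dx\ge\gamma_k^4/16$. Bessel's inequality then gives $\sum_k\gamma_k^4\le16$.

Consider the class

$$\mathcal G_k=\{H_x-P_mH_x:\ 0\le x\le1,\ M_{k-1}\le m\le M_k\}.$$

Its members are bounded almost everywhere by $2^{k/2}\beta_k$, where

$$\beta_k=2^{-k/2}\Big(1+C\sum_{l\le k}2^{l/2}\gamma_l\Big).$$

By Young's inequality, $\sum_k\beta_k^4<\infty$. The variances in $\mathcal G_k$ are at most some $v_k^2\to0$, because $\{H_x\}$ is compact in $L^2$ and the system is complete.

Let $D_k=\sup_{g\in\mathcal G_k}|\nu_{2^k}(g)|$. We check that $ED_k$ is bounded. The family $\{P_mH_x:m\le M_k,\ 0\le x\le1\}$ can be covered by $C\eta^{-4}$ balls of radius $\eta\le1$ in $L^2$. To see this, use $O(\eta^{-2})$ values of $x$. For each of them, divide the indices $m$ into $O(\eta^{-2})$ groups according to the value of $\|P_mH_x\|_2^2\in[0,1]$, and use the orthogonality of the increments in $m$.

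On the range of $P_{M_k}$, Rosenthal's inequality gives $(E\nu_{2^k}(g)^8)^{1/8}\le C\|g\|_2$. The entropy bound for processes with $L^8$ increments [12, Theorem 11.1] now gives

$$ED_k\le1+C\int_0^1\eta^{-4/8}\,d\eta\le C' .$$

Talagrand's inequality, in the form given in [16], implies that for an absolute constant $c>0$,

$$P(D_k>2ED_k+t)\le\exp(-ct^2/v_k^2)+\exp(-ct/\beta_k).$$

Take $t=\varepsilon(\log k)^{1/2}$. The first term is summable in $k$ because $v_k\to0$, and the second is $O(\beta_k^4)$. By Ottaviani's inequality,

$$P\Big(\max_{n\le2^k}(n2^{-k})^{1/2}\sup_{g\in\mathcal G_k}|\nu_n(g)|>4C'+t\Big)\le2P(D_k>2C'+t).$$

For $2^{k-1}<n\le2^k$, the functions $e_x$ belong to $\mathcal G_k$. The Borel–Cantelli lemma gives $\|\hat Z_n-Z_n\|=o((\log\log n)^{1/2})$ almost surely. The two limit laws follow from those for $Z_n$. ∎

**THEOREM 5.** *Let $f=1$. The convergence $\hat Z_n\Rightarrow B^\circ(F)$ fails in each of the following cases.*

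(a) *For any prescribed $m_n\to\infty$, it fails for the orthogonal polynomials of some continuous measure on $[0,1]$.*

(b) *For any prescribed $L_n\to\infty$, it fails with $m_n=n$ for some complete orthonormal system in $L^2[0,1]$ with $\kappa_n=O(nL_n)$.*

(c) *It fails for some complete orthonormal system in $L^2[0,1]$ and some $m_n\to\infty$ for which $\delta_n\log^*m_n$ is bounded by a constant.*

PROOF OF THEOREM 5. (a) We build $\mu$ in stages. At stage $k\ge2$ we are given a probability measure with finitely many atoms in $(0,1)$. Choose $n$ large and put $m=m_n$. Split the atoms into nearby ones, so as to obtain exactly $\lceil m/2\rceil$ atoms $a_i$, each of mass at most $1/k$.

Let $U$ be symmetric, with $|U|=1$ with probability $1/n$ and $|U|=n^{-1/2}$ otherwise. For $i\le\lfloor m/2\rfloor$, spread the mass of $a_i$ according to the law of $a_i+\sigma U$.

A polynomial of degree less than $m$ is determined by its values at all the $a_i$ and its derivatives at the first $\lfloor m/2\rfloor$ of them. Take the corresponding Hermite interpolation basis, and divide the members that correspond to derivatives by $\sigma$. Regarded as functions of $(i,u)$, these polynomials converge as $\sigma\to0$ to the indicators of the clusters and to $u$ times the indicators of the split clusters. Hence $P_m$ converges to separate linear regression on each cluster.

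The regression of $1\{U<0\}$ on $U$ is $\frac12-uE|U|/(2EU^2)$, where $E|U|\ge n^{-1/2}$ and $EU^2\le2/n$. So, for $n>100$ and small $\sigma$,

$$|W_m(a_i,y)|>n^{1/2}/5\qquad\text{at }y=a_i\pm\sigma,\quad i\le\lfloor m/2\rfloor. \tag{13}$$

These points $y$ have total mass at least $1/(2n)$.

Now $W_m(a_i,y)$ depends continuously on $y$, on the nonsingular moment matrix of order $m$, and on the integrals $\int_{-\infty}^{a_i}t^j\,d\mu$ with $j<m$. Moreover, $a_i$ is no longer an atom. We can therefore surround the atoms by small disjoint closed intervals such that (13) holds for every $y$ in the relevant intervals, however each atom's mass is redistributed within its interval.

Carry out all later stages inside these intervals, with lengths tending to zero. The limit measure is continuous, and $P(\delta_n>1/5)\ge1-e^{-1/2}$ along the chosen values of $n$. Polynomials are complete on $[0,1]$, so Theorem 3(a) applies.

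(b) Let $\chi_0,\chi_1,\dots$ be the Haar system in its usual order. A Haar function $h$ of level $a$ has support of length $2^{-a}$, and

$$\langle H_x,h\rangle=2^{-a/2-1}\Delta_h(x),$$

where $\Delta_h$ is the tent of height 1 on that support. Haar partial sums of $H_x$ lie in $[0,1]$.

At each stage choose powers of two $N$ and $n\ge4N$. Take $N$ to be at least the value of $2nN$ from the preceding stage, and take $n$ so large that $L_j\ge N$ for all $j\ge n/2$. For $0\le i<N$, let $h_i=\chi_{N+i}$ and $g_i=\chi_{nN+i}$. Delete the $h_i$, and move $\chi_{2N},\dots,\chi_{n-1}$ down by $N$ places. Put the functions $(h_i+g_i)/\sqrt2$ in places $n-N,\dots,n-1$, and put $(h_i-g_i)/\sqrt2$ in the place of $g_i$. The resulting system is complete and orthonormal.

If its first $m$ members lie in the span of the first $2^c$ Haar functions, then $\kappa_m\le2^c$. Hence $\kappa_m\le2nN\le4mL_m$ when $n-N<m\le2nN$ at some stage, and $\kappa_m\le4m$ otherwise.

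At $m=n$,

$$\Big|W_n(x,y)-\tfrac12\sum_i\langle H_x,h_i\rangle g_i(y)\Big|\le3 .$$

The supports of the $g_i$ partition $[0,1/n)$. On this interval, therefore, $\|W_n(\cdot,y)\|\ge n^{1/2}/4-3$. Thus $\delta_n$ does not tend to zero in probability, and Theorem 3(a) applies.

(c) At each stage choose $a_0\ge4$ above all Haar levels used earlier, and then a large integer $s$. Put

$$a_{i+1}=8^{a_i},\qquad n=m=2^{a_s+1},\qquad\varepsilon=1/s .$$

For large $s$ we have $\log^*m\le3s$.

To each Haar function $h$ supported in $[0,1/2]$ and of level $a\in(a_0,a_s]$, assign a Haar function $g_h$ of level $a+\log_2n$. The supports of the $g_h$ have total length at most $a_s/(2n)$, so we may take them disjoint and inside $[1/2,1]$. Replace $h$ and $g_h$, in their own places, by

$$(1-\varepsilon^2)^{1/2}h+\varepsilon g_h\qquad\text{and}\qquad(1-\varepsilon^2)^{1/2}g_h-\varepsilon h .$$

Only the first function of each pair is among the first $m$ terms. Expanding the kernel gives $|W_m|\le3+\varepsilon n^{1/2}/2$, so $\delta_n\log^*m\le2$ for large $s$. Keeping $m_n$ constant between stages preserves this bound.

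On $[0,1/2]$, the process $\hat Z_n$ is the sum of two terms. The first is a convex combination of the piecewise linear interpolants of $Z_n$ on the grids of mesh $2^{-a_0-1}$ and $2^{-a_s-1}$. The second is $\varepsilon(1-\varepsilon^2)^{1/2}Y$, where

$$Y(x)=\tfrac12\sum_h\Delta_h(x)\sum_{j\le n}\operatorname{sgn}g_h(X_j).$$

The first term is uniformly $Z_n+o_P(1)$ along the stages, and $Y$ vanishes on the grid of mesh $2^{-a_0}$. To contradict (10), it suffices to show that

$$P(\sup Y\ge s/8)\ge1/4-o(1).$$

Say that an observation *marks* $h$ if it lies in the support of $g_h$. Consider the event that, for every $i<s$, each dyadic interval of level $a_i+2$ in $[0,1/2]$ contains the support of a marked $h$ of level in $(a_i+2,a_{i+1}]$. Its complement has probability at most

$$\sum_i2^{a_i+1}\exp[-(a_{i+1}-a_i-2)2^{-a_i-2}]=o(1).$$

Condition on the marks, and suppose that this event occurs. The signs attached to the marking observations are independent and symmetric.

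Start with any dyadic interval $J_0\subset[0,1/2]$ of level $a_0+2$. Given $J_i$, select a marked $h$ in it as above, and inspect the sign of one observation that marks $h$. Choose a dyadic interval $J_{i+1}\subset J_i$ of level $a_{i+1}+2$ on which $\Delta_h\ge1/2$ if the sign is positive, and on which $\Delta_h=0$ if it is negative.

With probability at least $1/2$, at least half of the $s$ inspected signs are positive. The inspected terms then contribute at least $s/8$ to $Y$ at the midpoint of $J_s$. Given the inspected signs, the other terms have a symmetric sum, which is nonnegative with probability at least $1/2$. This proves the required bound. ∎

REMARKS.

(a) Theorem 2 covers the Legendre, Jacobi, Laguerre and Hermite polynomial estimates, the last being the Gram–Charlier estimate. The cosine estimate of [11] is the case of the arcsine weight, after the change of variable $x=-\cos\pi t$. Condition (B) means here that the Lebesgue density of $F$ is at most $bw$. Expansions in Hermite *functions*, as in Schwartz [18], give a different estimate and are not covered.

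(b) The proof of Theorem 1, with $W_m(\cdot,y)$ in place of $\hat Z_n$, gives a statement about orthogonal polynomials alone:

$$\Big\|\sup_x|P_m1_{(-\infty,x]}|\Big\|_2\le5/2$$

for every continuous $\mu$ with all moments and every $m$. The Gibbs phenomenon is therefore bounded in mean square, simultaneously over all positions of the jump. Dyadic chaining of Rademacher–Menshov type gives only $O(\log m)$.

(c) Mack points out that series estimates need not be d.f.'s. For polynomial estimates, take the running maximum of $\hat F_n$ and truncate it to $[0,1]$. The result is a continuous d.f., and the operation does not increase the uniform distance to any d.f., in particular to $F$ or to $F_n$. The conclusions about $\hat F_n$ in Corollaries 1 and 2 remain valid for it.

(d) A compactly supported measure is determinate, so Theorem 5(a) shows that absolute continuity cannot be dropped from Theorem 2. The probability integral transformation turns the same example into a complete system in $L^2[0,1]$. Hence no rate of growth of $m_n$, however slow, ensures Donsker's theorem for all orthonormal systems.

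## 3. Open Questions

The results above leave several problems unsettled.

(i) For which determinate weights does the Chung–Smirnov law hold for every nondecreasing sequence $m_n\to\infty$? Lemma 4 gives no rate, and Theorem 4 restricts $\kappa_m$.

(ii) Which singular continuous measures satisfy statement (ii) of Theorem 2?

(iii) Does Theorem 2 remain true when $m$ is chosen from the data, for example by a stopping rule of the kind used in [11]?

(iv) Is there an analogue of Theorem 1 for polynomials in several variables? Lemma 1 uses the order of the line.
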